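\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\lh}{\widehat{\boldsymbol{\lambda}}}

\begin{document}

\title{\bf A Short Proof of Chen's Sample Size Formula for Poisson Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Chen's sample size formula for a Poisson mean, under a mixed
absolute and relative error criterion, by one application of Markov's
inequality and with no division into cases.
\end{abstract}

\section{Sample Size Formula}

How many observations suffice to estimate a Poisson mean whose magnitude is
unknown? Suppose that $X_1, \dots, X_n$ are independent Poisson random
variables with common mean $\lambda > 0$, and take as the estimate
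\[
\lh = \frac{X_1 + \cdots + X_n}{n}.
\]
If either a small absolute error or a small relative error is acceptable,
then $n$ can be chosen without knowing $\lambda$. The following formula is
due to Chen \cite{Chen08}.

\begin{theorem}
Let $\vep_a > 0$, $0 < \vep_r < 1$ and $0 < \delta < 1$. If
\begin{equation} \label{size}
n > \frac{\vep_r}{\vep_a} \times
\frac{\ln \frac{2}{\delta}}{(1 + \vep_r) \ln (1 + \vep_r) - \vep_r},
\end{equation}
then, for every $\lambda > 0$,
\[
\Pr \left\{ |\lh - \lambda| < \vep_a \ \text{ or } \
|\lh - \lambda| < \vep_r \lambda \right\} > 1 - \delta.
\]
\end{theorem}

The proof in \cite{Chen08}, the only one written for this theorem that we
know of, optimizes the Chernoff bound \cite{Chernoff} for each tail and each
$\lambda$. It must then find the worst of the resulting bounds, which takes
four monotonicity statements and a comparison of the two tails. In all there
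are six lemmas and four ranges of $\lambda$. Starting from the textbook
Poisson tail bounds \cite[Section 2.2]{BLM} does not avoid this search, since
those bounds are already optimized.

We do not optimize. The single exponent $t = \ln (1 + \vep_r)$ serves for
both tails and all $\lambda$, and the two error margins merge into
$\vep_r m$, where $m = \max \{ \lambda, \vep_a / \vep_r \}$. The search for
the worst case is then replaced by the inequalities $m \geq \lambda$ and
$m \geq \vep_a / \vep_r$. The argument never uses $\vep_r < 1$, so it proves
the theorem for every $\vep_r > 0$.

The ingredients are classical, and we claim only the simplification obtained
by combining them. Lemma~\ref{moment} below is a standard computation.
Replacing a mean or a variance by an upper bound inside an exponential moment
is a familiar device; see \cite[Chapter 1]{DP} and Freedman \cite{Freedman}.
The closest general results are the sub-Poisson inequalities of Howard,
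Ramdas, McAuliffe and Sekhon \cite{HRMS} and of Leskel\"a and V\"alimaa
\cite{LV}, from which Theorem~1 can also be deduced once $m$ is chosen as
above. Margins given by the larger of an absolute and a relative error
appear, for bounded variables, in \cite{ChenB} and \cite{HS}. Our proof
invokes none of these results.

\section{Proof of Theorem 1}

We begin with an exponential moment of the error.

\begin{lemma} \label{moment}
For every $t > 0$,
\[
\E \left[ e^{t n |\lh - \lambda|} \right]
\leq 2 \exp \left( n \lambda (e^t - 1 - t) \right).
\]
\end{lemma}

\begin{pf}
By independence, for real $s$,
\[
\E \left[ e^{s n (\lh - \lambda)} \right]
= \left( e^{- s \lambda - \lambda}
\sum_{k = 0}^{\infty} \frac{(\lambda e^s)^k}{k!} \right)^n
= \exp \left( n \lambda (e^s - 1 - s) \right).
\]
For $s = \pm t$, termwise comparison gives
$e^s - 1 - s = \sum_{k \geq 2} s^k / k! \leq e^t - 1 - t$.
The lemma follows from $e^{|x|} \leq e^{x} + e^{-x}$.
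\end{pf}

To prove the theorem, put
\[
t = \ln (1 + \vep_r), \qquad
m = \max \left\{ \lambda, \frac{\vep_a}{\vep_r} \right\}, \qquad
h = (1 + \vep_r) t - \vep_r.
\]
Since $h = \int_0^{\vep_r} \ln (1 + x) \, dx > 0$ and
$m \geq \vep_a / \vep_r$, condition (\ref{size}) gives
$n m h > \ln \frac{2}{\delta}$. The estimate misses both margins exactly when
$|\lh - \lambda| \geq \vep_r m$, and
\begin{align*}
\Pr \left\{ |\lh - \lambda| \geq \vep_r m \right\}
& \leq 2 \exp \left( n \lambda (e^t - 1 - t) - t n \vep_r m \right) \\
& \leq 2 \exp \left( n m (\vep_r - t) - t n \vep_r m \right)
= 2 e^{- n m h} < \delta.
\end{align*}
The first inequality is Markov's inequality for $e^{t n |\lh - \lambda|}$,
together with Lemma~\ref{moment}. The second holds because $\lambda \leq m$
and $e^t - 1 - t = \vep_r - t > 0$. Taking the complement proves Theorem~1.

\end{document}
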